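# Variable-Λ Smoothing Is Optimal for Fractional $\ell_p$ Threat Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Many smoothing distributions certify the same radius, and the best one would seem to depend on the data. We show that for fractional $\ell_p$ threat models ($0<p<1$), one choice works on every dataset: the Variable-Λ smoothing of Levine and Feizi (2022). First, for any elementwise-concave metric, it *exactly* maximizes both the probability of recovering the input and the mutual information, among all coordinatewise noises with the same Lipschitz guarantee. Second, it retains a dimension-free fraction of the information retained by any equally Lipschitz additive noise, however that noise's coordinates are coupled. Third, any classifier certified with a constant margin under i.i.d. additive noise can be replaced by a deterministic Variable-Λ classifier which certifies the same points at a dimension-free fraction of the radius. The restriction to $p<1$ matters: for $\ell_1$, no Lipschitz i.i.d. noise is optimal for classification up to a constant, and standard splitting noise can lose a factor nearly equal to the number of quantization levels.

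## 1 Introduction

Small adversarial perturbations can change the output of a deep classifier (Szegedy et al., 2014). Randomized smoothing defends against them by averaging a base classifier over noisy copies of the input (Lecuyer et al., 2019; Cohen et al., 2019). The noise must hide the perturbation, and it must also leave enough information for the base classifier to be accurate. Certificates address the first requirement. The second is usually assessed by experiment, one dataset and one noise at a time.

Levine and Feizi (2022) proposed Variable-Λ smoothing for the metric

$$\ell_p^p(x,x')=\sum_{i=1}^d|x_i-x_i'|^p,\qquad 0<p<1,$$

and for other sums of concave functions. It divides each coordinate into bins of a random width Λ and reports the bin containing the input. They choose the law of Λ to make the Lipschitz constraint tight, with the aim of giving the base classifier as much information as possible. This leaves open whether a noise of some other form could do better.

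In this work, we compare Variable-Λ smoothing with entire classes of noises, on *every* data distribution. The competing noise may be designed for the data.

- **Exact optimality (Theorem 2).** No coordinatewise noise with the same Lipschitz guarantee allows the input to be recovered more often, or carries more information about it.
- **Dependent noise (Theorem 3).** No additive noise with the same Lipschitz guarantee carries more than $O((1-p)^{-2})$ times as much information. Neither independence nor symmetry is assumed.
- **Certified classification (Theorem 4).** For arbitrary labels, Variable-Λ smoothing matches every Lipschitz coordinatewise noise, up to a dimension-free factor in the radius. It also matches every i.i.d. additive noise, including those certified by the Neyman–Pearson lemma.
- **Lower bounds (Theorem 5).** The loss of $1/(1-p)$ in the Lipschitz constant is necessary for classification. Against i.i.d. noises that are neither Lipschitz nor shift-invariant, the optimal loss in the $\ell_p^p$ radius is $\Theta(\log d)$.

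In summary, a search over these classes of noise can improve on Variable-Λ smoothing only by the stated factors, or by making the base classifier easier to train.

## 2 Related Works

Yang et al. (2020) identify optimal noise shapes through a geometric criterion which does not involve the data. They also observe that much of the practical difference between noises comes from the accuracy of the base classifier. Zhang et al. (2020) and Hong et al. (2022) search within parametric families. Blum et al. (2020) and Kumar et al. (2020) bound the radius in terms of the magnitude of the noise. Variable-Λ smoothing interpolates between randomized ablation for $\ell_0$ (Levine and Feizi, 2020) and splitting noise for $\ell_1$ (Levine and Feizi, 2021).

Our results are comparisons of channels, in the tradition of Blackwell (1953) and Körner and Marton (1977). The closest earlier result is that an erasure channel is "less noisy" than any channel with the same contraction coefficient (Polyanskiy and Wu, 2017; see also Makur and Polyanskiy, 2018; Ordentlich and Polyanskiy, 2022). This gives $\ell_0$ analogues of Theorem 4 and of the information inequality in Theorem 2(a). It involves a single scale and independent coordinates. In differential privacy, Ghosh et al. (2012) found a mechanism for one counting query which is optimal for all priors.

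Our proofs use several known ideas. Lemma 1 is related to the bound of Hunter (1976), and we apply it to the entropies of Arimoto (1977). Theorem 3 combines the Metropolis rule, matching on random grids (Indyk and Thaper, 2003), an auxiliary-process argument like that of Altschuler and Chewi (2023), and a conditioning step familiar from submodular optimization (Calinescu et al., 2011). Theorem 4 uses the unbiased multilevel estimator of Rhee and Glynn (2015) and pointwise gradients in the sense of Hajłasz (1996).

## 3 Notation and Preliminaries

Inputs lie in $\mathcal X^d$, where $\mathcal X=\{0,1/q,\dots,1\}$. The letters $c,C$ denote positive absolute constants which may change between uses; subscripts indicate other dependence. We write TV, KL, $H$ and $I$ for total variation, relative entropy, entropy and mutual information.

A *noise* $K$ assigns to each input $x$ a distribution $K_x$ on an arbitrary output space, and $K(x)$ denotes a sample. It is *coordinatewise* if $K_x=\bigotimes_iK^i_{x_i}$, and *i.i.d.* if the $K^i$ are also equal. A *base classifier* $f$ maps outputs to probability vectors over finitely many classes. The smoothed score of class $y$ is

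$$P_y^{K,f}(x)=\mathbb E\,f_y(K(x)).$$

**Definition 1 (Elementwise-concave metric; Levine and Feizi, 2022).** An ECM has the form $D(x,x')=\sum_ig_i(|x_i-x_i'|)$, where each $g_i:[0,1]\to[0,1]$ is increasing and concave with $g_i(0)=0$.

We call $K$ *Lipschitz for $D$* if $\mathrm{TV}(K_x,K_{x'})\le D(x,x')$ for all $x,x'$. This holds exactly when the scores of every base classifier are 1-Lipschitz for $D$. When $D=\ell_p^p/\alpha$, we call $K$ *$1/\alpha$-Lipschitz*.

**Theorem 1 (Levine and Feizi, 2022, Theorem 3).** *For each $g_i$ there is a random partition of $\mathcal X$ into intervals ("bins") which separates any two points $x,x'$ with probability exactly $g_i(|x-x'|)$. Reporting the bin of each coordinate is Lipschitz for $D$.*

Let $V_D$ denote this noise, with independent partitions in different coordinates. For $\ell_p^p$, it is convenient to have a version defined for all $\alpha>0$.

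**Definition 2 (Fractional Variable-Λ noise).** For $0<p<1$ and $\alpha>0$, let $r^p=\alpha/(1-p)$. Independently in each coordinate, the noise $S_\alpha$ draws $\Lambda\sim r\cdot\mathrm{Beta}(p,1)$, places dividers with spacing Λ and a uniform offset, and reports the bin.

Two points at distance $z$ are separated with probability

$$\mathbb E\min(1,z/\Lambda)\le\frac{(z/r)^p}{1-p}=\frac{z^p}{\alpha},$$

so $S_\alpha$ is $1/\alpha$-Lipschitz. For $\alpha\ge1$, the noise in Corollary 1 of Levine and Feizi (2022) has the same law on $\{\Lambda<1\}$. Otherwise both noises place one uniform divider or none, and theirs places one more often. Their noise can therefore simulate $S_\alpha$, and Theorems 3 and 4 apply to it as well.

## 4 Optimality for Recovering the Input

Our first result loses no constant factor.

**Theorem 2.** *Let $D$ be an ECM, let $K$ be Lipschitz for $D$, and let $X$ have any distribution on $\mathcal X^d$.*

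*(a) If $K$ is coordinatewise, then*

$$\sup_f\Pr\big(f(K(X))=X\big)\le\max_F\Pr\big(F(V_D(X))=X\big)\quad\text{and}\quad I(X;K(X))\le I(X;V_D(X)).$$

*(b) If $K$ is coordinatewise and $x^1,\dots,x^n$ are distinct inputs with labels $1,\dots,n$, then for every base classifier $f$ there is a base classifier $F$ with*

$$P_j^{V_D,F}(x^j)\ge P_j^{K,f}(x^j)\quad\text{for every }j.$$

*(c) If the coordinates of $X$ are independent, then $I(X;K(X))\le I(X;V_D(X))$ with no further assumption on $K$.*

The intuition is as follows. In one dimension, any noise can be refined, without changing its total variation distances, to one which reports a set containing the input. The value of that report is at most a nonnegative combination of the probabilities of separating pairs of inputs, plus a constant. Equality holds when the sets are intervals. Variable-Λ smoothing uses intervals and makes every separation probability as large as allowed.

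When the data and the noise are both dependent across coordinates, this argument does not apply. For $p<1$, we can still handle all additive noises.

**Theorem 3.** *Let $0<p<1$, and let $N$ be any random vector in $\mathbb R^d$ with $\mathrm{TV}(N,N+\delta)\le\|\delta\|_p^p/\alpha$ for all $\delta\in\mathbb R^d$. For every $X$ on $\mathcal X^d$ independent of $N$,*

$$I(X;X+N)\le\frac{C}{(1-p)^2}\,I(X;S_\alpha(X)).$$

The proof absorbs the input into the noise one small shift at a time, using moves which preserve the law of $N$. Information leaks only when a move is blocked. Because $p<1$, a blocked move can usually be repaired by a short jump.

## 5 Optimality for Classification

When many inputs share a label, a noise might reveal the label while revealing little else. We therefore need a separate comparison. We also want it to cover certificates which do not come from Lipschitzness.

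**Definition 3.** Let $0<\gamma\le1/2$.

- $K$ is *$(\rho,\gamma)$-stable* if $\mathrm{TV}(K_x,K_{x'})\le1-\gamma$ whenever $\|x-x'\|_p\le\rho$.
- $(K,f)$ is *$(\rho,\gamma)$-robust at $(x,y)$* if the score of $y$ exceeds every other score by at least $\gamma$ at all inputs within $\ell_p$ distance $\rho$ of $x$.
- A one-dimensional noise with densities $k_x$, or its i.i.d. product, is *shift-invariant* if $\int\sqrt{k_xk_{x'}}$ depends only on $|x-x'|$.

Stability is necessary for any certificate which deduces radius $\rho$ from $P_y(x)\ge1-\gamma$ alone. Indeed, such a certificate forces $K_{x'}(A)\ge1/2$ whenever $K_x(A)\ge1-\gamma$, so $K_x(A)-K_{x'}(A)\le1-\gamma$ for every event $A$. All i.i.d. additive noises are shift-invariant, as are independent ablation and splitting.

**Theorem 4.** *Let $0<p<1$, let $K$ be coordinatewise, and let $f$ be any base classifier.*

*(a) Suppose $K$ is $1/\alpha_0$-Lipschitz and $\alpha\le c(1-p)\alpha_0$. For every bounded real function $u$ there is a real function $v$ such that, at every input $x$,*

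$$\mathbb E\,v(S_\alpha(x))=\mathbb E\,u(K(x)),\qquad\operatorname{Var}v(S_\alpha(x))\le\operatorname{Var}u(K(x)).$$

*Consequently, some base classifier $F$ satisfies $1-P_y^{S_\alpha,F}(x)\le4\big(1-P_y^{K,f}(x)\big)$ for all $x,y$.*

*(b) Suppose instead that $K$ is i.i.d., shift-invariant and $(\rho,\gamma)$-stable, and let*

$$\alpha=\frac{c(1-p)\gamma^2}{\ln(1/\gamma)}\,\rho^p.$$

*Some base classifier $F$ satisfies $P_y^{S_\alpha,F}(x)\ge0.9$ at every $(x,y)$ where $(K,f)$ is $(\rho,\gamma)$-robust. It therefore certifies the label $y$ against all perturbations with $\ell_p^p<0.4\alpha$.*

*(c) Part (b) holds without shift-invariance if $\alpha$ is divided by $\log(2d)$.*

Because these statements hold point by point, they compare certified accuracy on every data distribution at once. The factors in (a) and (b) do not depend on $d$, $q$ or the number of classes.

## 6 Derandomization

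The resulting certificates can be made deterministic, even when the original ones were not.

**Corollary 1.** *In Theorem 4(b) or (c), fix*

$$B\ge C\big(\alpha q^p\log(2dq)+d\log(2q)\big)$$

*independent draws of the $d$ partitions used by $S_\alpha$, and average $F$ over these draws only. With probability at least $0.99$:*

*(i) in each coordinate, each pair $x,x'\in\mathcal X$ is separated in at most a fraction $2|x-x'|^p/\alpha$ of the draws; and*

*(ii) every pair $(x,y)$ covered by the theorem is certified against all perturbations with $\ell_p^p<0.15\alpha$.*

Condition (i) can be checked once, without reference to $F$. After that check, every certificate is exact.

## 7 Lower Bounds

Say that $K$ *defeats* $W$ if, on some balanced two-class distribution, a base classifier has error at most $0.001$ under $K$, while every base classifier has error at least $0.49$ under $W$.

**Theorem 5.** *In (a) and (b), let $\alpha_0\ge1$ and $d\ge C\alpha_0q^p$.*

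*(a) Let $0<p\le1$ and $L=\min\{1/(1-p),\log(2q)\}$. Every $1/\alpha$-Lipschitz i.i.d. noise with $\alpha\ge C\alpha_0/L$ is defeated by a $1/\alpha_0$-Lipschitz i.i.d. noise.*

*(b) Let $p=1$. Independent splitting noise with a fixed width $\Lambda\ge\max\{1,C\alpha_0\log(2q)/q\}$ is defeated by a $1/\alpha_0$-Lipschitz i.i.d. noise.*

*(c) Fix $0<p<1$ and $\gamma$. For all large $d$ there is a $q$ such that every $(1,\gamma)$-stable i.i.d. noise is defeated by an i.i.d. noise $K$ with $\mathrm{TV}(K_x,K_{x'})\le0.1$ whenever $\ell_p^p(x,x')\le c_{p,\gamma}\log d$.*

Part (a) shows that the factor $1-p$ in Theorem 4(a) cannot be improved by another choice of i.i.d. noise. Part (b) shows that $\ell_1$ splitting noise, although exactly optimal for recovering the input, can be far from optimal for classification. In part (c), Markov's inequality shows that the classifier for $K$ is robust with margin $1/2$, at the stated radius, on 99% of the data. So the logarithm in Theorem 4(c) is necessary.

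## 8 Limitations

These results concern the best possible base classifier. We do not give an efficient way to compute $F$ from $f$, and we report no experiments. The constants in Theorems 3–5 are not optimized, and they are too large to predict rankings on benchmarks. Theorem 3 bounds information about the input rather than the label. Whether every dependent additive noise can be matched for classification by some coupling of the Variable-Λ partitions remains open.

## 9 Conclusion

We showed that the choice of noise for fractional $\ell_p$ robustness has an answer which does not depend on the data. Among Lipschitz coordinatewise noises, Variable-Λ smoothing is exactly optimal for recovering the input, and optimal up to a dimension-free factor for classification. The first property extends, up to a dimension-free factor in mutual information, to all Lipschitz additive noises. The second fails at $p=1$.

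# Appendix A: Proofs

The input space is finite, so each noise has densities $k_x$ with respect to a common measure. We omit this measure from integrals. Write

$$\phi_x=\sqrt{k_x},\qquad\psi(x,x')=1-\langle\phi_x,\phi_{x'}\rangle=\tfrac12\|\phi_x-\phi_{x'}\|_2^2.$$

We use the standard facts that $\psi\le\mathrm{TV}\le\sqrt{2\psi}$ and that $1-\psi$ is multiplicative over products. In particular, $\psi$ is subadditive over products.

## A.1 Proof of Theorem 2

We first need a one-dimensional inequality.

**Lemma 1.** *Let $K$ be a noise on $\mathcal X$ with $\mathrm{TV}(K_x,K_{x'})\le g(|x-x'|)$, and let $V$ be the noise of Theorem 1 for $g$. For $0<s<1$ and weights $w_x\ge0$, put*

$$\Psi(K)=\int\Big(\sum_xw_xk_x^{1/s}\Big)^s.$$

*Then $\Psi(K)\le\Psi(V)$.*

*Proof.* For nonempty $A\subseteq\mathcal X$, let $\mu(A)$ be the measure of the set of pairs $(z,t)$, with $t>0$, for which $\{x:k_x(z)>t\}=A$. Then

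$$\sum_{A\ni x}\mu(A)=1,\qquad\sum_{A\ni x,x'}\mu(A)=\int\min(k_x,k_{x'})=1-\mathrm{TV}(K_x,K_{x'}).$$

The integrand of $\Psi$ is a seminorm of the vector $(k_x(z))_x$, and this vector is the integral over $t$ of the indicators of its level sets. With $\Phi(t)=t^s$ and $w(A)=\sum_{x\in A}w_x$, the triangle inequality gives

$$\Psi(K)\le\sum_A\mu(A)\,\Phi(w(A)).$$

For $x<x'$ in $A$, let $M$ be the weight of the points of $A$ strictly between them, and set

$$\lambda^A_{xx'}=\Phi(M+w_x)+\Phi(M+w_{x'})-\Phi(M)-\Phi(M+w_x+w_{x'}).$$

Summing first over $x'$ and then over $x$, both sums telescope:

$$\Phi(w(A))=\sum_{x\in A}\Phi(w_x)-\sum_{x<x'\text{ in }A}\lambda^A_{xx'}.$$

Also,

$$\lambda^A_{xx'}=-\int_0^{w_x}\!\!\int_0^{w_{x'}}\Phi''(M+a+a')\,da'\,da,$$

and $-\Phi''$ is positive and decreasing. Hence $\lambda^A_{xx'}\ge\lambda^{\mathcal X}_{xx'}\ge0$, with equality in the first inequality when $A$ is an interval. Therefore

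$$\Psi(K)\le\sum_x\Phi(w_x)-\sum_{x<x'}\lambda^{\mathcal X}_{xx'}\big(1-g(|x-x'|)\big).$$

For $V$, each vector $(k_x(z))_x$ is a multiple of the indicator of an interval, and the total variation distances equal $g$. Every inequality above is then an equality. ∎

**Part (a).** Let $\pi$ be the law of $X$, and define

$$\mathcal A_s(K)=\int\Big(\sum_{x\in\mathcal X^d}\big(\pi(x)k_x\big)^{1/s}\Big)^s.$$

Fix the outputs of all coordinates except $i$. The integral over the remaining output is $\Psi(K^i)$, with weights which do not depend on $K^i$. By Lemma 1, replacing the coordinates one at a time gives $\mathcal A_s(K)\le\mathcal A_s(V_D)$.

Now $\mathcal A_s$ is the expected $\ell_{1/s}$ norm of the posterior distribution of $X$. As $s\to0$, it tends to the optimal probability of recovering $X$. As $s\to1$, the ratio $(1-\mathcal A_s(K))/(1-s)$ tends to $H(X\mid K(X))$. Both claims follow.

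**Part (b).** The vectors $(P_j^{V_D,F}(x^j))_j$ form a compact convex set as $F$ varies. Suppose none dominates $(P_j^{K,f}(x^j))_j$ in every coordinate. A separating hyperplane then gives a prior on $x^1,\dots,x^n$ under which $f$ is more accurate than every $F$. This contradicts (a).

**Part (c).** By independence,

$$I(X;K(X))\le\sum_iI(X_i;K(X)\mid X_{-i}).$$

For fixed $X_{-i}$, the map $x_i\mapsto K_x$ is a one-dimensional noise which is Lipschitz for $g_i$. By (a), the $i$th term is at most $I(X_i;V_D^i(X_i))$. These quantities sum to $I(X;V_D(X))$. ∎

## A.2 A Nested Form of $S_\alpha$

Let $b=\lceil2^{1/p}\rceil$, so that $2\le b^p\le3$, and put $r_j=rb^{-j}$. The variable $\log_b(r/\Lambda)$ is exponential, so its integer part $T$ is independent of its fractional part. Thus $\Lambda=\Theta r_T$, where $\Theta\in(1/b,1]$ is independent of $T$, and

$$\Pr(T=j)=(1-b^{-p})b^{-jp}\ge\tfrac12b^{-jp}.\tag{1}$$

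Draw an offset $s$ uniformly from $[0,\Theta r)$, and let $\mathcal P_j$ be the partition of $\mathcal X$ with dividers $s+\Theta r_j\mathbb Z$. These partitions are nested, they are independent of $T$, and the bins of $\mathcal P_j$ have diameter less than $r_j$. The noise $S_\alpha$ reports the bin of $\mathcal P_T$ containing $x$.

Given the reported bin, the conditional law of $(T,\mathcal P_0,\mathcal P_1,\dots)$ does not depend on $x$. Revealing these variables therefore does not change mutual information. Likewise, a function which uses them can be averaged over this conditional law. This preserves its mean and does not increase its second moment.

It therefore suffices, in A.3 and A.4, to **fix the nested partitions in every coordinate**. We write $S$ for the resulting coordinatewise noise, which reports $T$ and the bin of $\mathcal P_T$.

## A.3 Proof of Theorem 3

The following lemma absorbs one shift into the noise.

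**Lemma 2.** *Let $\kappa$ be a distribution on the lattice $q^{-1}\mathbb Z^d$, and let $\delta$ be a nonzero lattice vector. Put*

$$\tau_k=\mathrm{TV}\big(\kappa,\kappa(\cdot+k\delta)\big),\qquad E_\delta=\sum_{k\ge1}\frac{\tau_k}{k^2}+\sum_{m\ge0}\frac{\tau_{2^m}}{2^m}.$$

*For $0<\beta\le1/2$, let $\nu$ be the distribution on $\mathbb Z$ with $\nu(k)=\beta/(4k^2)$ for $k\ne0$. For each $\xi\in\{0,1\}$ there is a kernel $Q_\xi(k\mid n)$ such that, when $n\sim\kappa$ and $k\sim Q_\xi(\cdot\mid n)$,*

$$n+(k-\xi)\delta\sim\kappa,\qquad\mathbb E_n\,\mathrm{KL}\big(Q_\xi(\cdot\mid n)\,\|\,\nu\big)\le CE_\delta\big(\beta+\xi\ln(1/\beta)\big).$$

*Proof.* Note that $\nu(0)\ge1/2$.

*Case $\xi=0$.* Propose $k\sim\nu$ and accept it with probability $\min\{1,\kappa(n+k\delta)/\kappa(n)\}$. Otherwise set $k=0$. Since $\nu$ is symmetric, this Metropolis step preserves $\kappa$.

Let $\varrho(n)$ be the probability of rejection. We have $Q_0\le\nu$ away from zero, and $Q_0(0\mid n)=\nu(0)+\varrho(n)$. So the divergence is at most $\ln(1+2\varrho(n))\le2\varrho(n)$. Its mean is at most

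$$2\sum_{k\ne0}\nu(k)\tau_{|k|}\le\beta E_\delta.$$

*Case $\xi=1$.* We first couple $\kappa$ with $\kappa(\cdot-\delta)$. Divide each line $n+\mathbb Z\delta$ into nested blocks of $1,2,4,\dots$ points, with a uniformly random offset at each size. Match as much mass as possible within blocks of size 1, then within blocks of size 2, and so on.

On a block of size $2^m$ with last point $a$, the two masses differ by $\kappa(a)-\kappa(a-2^m\delta)$. Averaging over the offset, the mass still unmatched after this stage is $2^{-m}\tau_{2^m}$, which tends to zero. We obtain a random integer $k'$ with

$$n':=n+(k'-1)\delta\sim\kappa,\qquad\Pr(|k'|\ge2^m)\le2^{-m}\tau_{2^m}\quad(m\ge0).$$

Summing over $m$ gives

$$\mathbb E\big[\mathbf 1_{k'\ne0}(1+\log_2|k'|)\big]\le2E_\delta.\tag{2}$$

Now draw $k''\sim Q_0(\cdot\mid n')$ and set $k=k'+k''$. Then $n+(k-1)\delta=n'+k''\delta\sim\kappa$.

By convexity of KL, we may condition on $k'$ as well as $n$. The event $k'=0$ contributes at most $\beta E_\delta$, by the first case. If $k'\ne0$, the divergence is at most

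$$\mathbb E\ln\frac1{\nu(k'+k'')}\le\ln\frac4\beta+2\ln(1+|k'|)+2\,\mathbb E\ln(1+|k''|).$$

The last term is bounded by a constant, because $Q_0\le\nu$ away from zero. So the right side is at most $C\ln(1/\beta)(1+\log_2|k'|)$, and (2) completes the proof. ∎

We can now prove the theorem. Fix the nested partitions as in A.2.

**Step 1: a bound in terms of marginals.** Suppose that each $X_i$ is supported in a single bin of its partition $\mathcal P_0$. We claim that

$$I(X;X+N)\le\frac C{(1-p)^2}\sum_iI(X_i;S^i(X_i)).\tag{3}$$

In coordinate $i$, the bins of positive probability form a tree, which ends in singletons. At each node, mark one child of largest probability, and call the other children *light*. Let $\mathrm{rep}(e)$ be the point reached from a node $e$ by following marked children.

For a light node $e$, let $\beta_e\le1/2$ be its probability, and let $\xi_e(x)=\mathbf 1_{x_i\in e}$. Let $\delta_e$ be the vector with entry $\mathrm{rep}(e)-\mathrm{rep}(\mathrm{parent}(e))$ in coordinate $i$ and zeros elsewhere. Enumerate the light nodes of all coordinates as $e=1,\dots,M$. Telescoping along each tree gives, for a fixed vector $x^0$,

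$$x=x^0+\sum_e\xi_e(x)\delta_e\quad\text{on the support of }X.$$

The residue of $N$ modulo $q^{-1}\mathbb Z^d$ is independent of $X$ and is determined by $X+N$. Condition on it, and let $\kappa$ be the law of the lattice part of $N$. Averaging over the residue recovers both $I(X;X+N)$ and $\mathrm{TV}(N,N+\delta)$ for lattice vectors $\delta$.

Fix $x$. Draw $n_0\sim\kappa$, and apply Lemma 2 with $(\delta_e,\beta_e)$ for each $e$ in turn:

$$k_e\sim Q_{\xi_e(x)}(\cdot\mid n_{e-1}),\qquad n_e=n_{e-1}+(k_e-\xi_e(x))\delta_e.$$

Every $n_e$ has law $\kappa$. Hence

$$x^0+n_0+\sum_ek_e\delta_e=x+n_M$$

has the law of the noisy input at $x$.

Let $Q^*$ be the law of the left side when $n_0\sim\kappa$ and the $k_e\sim\nu_e$ are instead all independent. It does not depend on $x$. By data processing and the chain rule,

$$\mathrm{KL}\big(\kappa(\cdot-x)\,\|\,Q^*\big)\le C\sum_eE_{\delta_e}\big(\beta_e+\xi_e(x)\ln(1/\beta_e)\big).$$

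Mutual information is at most the average divergence from any fixed distribution. Averaging over $X$ and the residue therefore gives

$$I(X;X+N)\le C\sum_e\mathbb E[E_{\delta_e}]\,\beta_e\ln(1/\beta_e).$$

If $e$ is a bin of $\mathcal P_j$, then $j\ge1$ and $\mathbb E\tau_k\le(kr_{j-1})^p/\alpha$. By (1) and $r^p=\alpha/(1-p)$,

$$\mathbb E[E_{\delta_e}]\le\frac4{1-p}\cdot\frac{r_{j-1}^p}\alpha\le\frac{24\Pr(T=j)}{(1-p)^2}.$$

Finally,

$$I(X_i;S^i(X_i))=\sum_j\Pr(T=j)\sum_{A\in\mathcal P_j}\Pr(X_i\in A)\ln\frac1{\Pr(X_i\in A)}.$$

This proves (3).

**Step 2: conditioning.** Now let $X$ be arbitrary. Let $Y$ and $Y'$ be two samples of $S(X)$, independent given $X$ and independent of $N$. Given $Y$, each $X_i$ lies in a known bin of $\mathcal P_0$. Applying (3) to the conditional law of $X$ yields

$$I(X;X+N)\le I(X;Y)+I(X;X+N\mid Y)\le I(X;Y)+\frac C{(1-p)^2}\sum_iI(X_i;Y_i'\mid Y).$$

Conditioning reduces entropy, so

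$$I(X_i;Y'_i\mid Y)\le H(Y_i'\mid Y_{<i})-H(Y_i'\mid X_i)=I(X;Y_i\mid Y_{<i}).$$

These terms sum to $I(X;Y)$. Averaging over the partitions proves the theorem. ∎

## A.4 Proof of Theorem 4

Let $h$ be a positive multiple of $1/q$, let $G=h\mathbb Z\cap[0,1]$, and let $J\ge0$ be the least index with $r_J\le h$. In the next two lemmas, $K$ is a one-dimensional noise on $G$ satisfying

$$\psi(x,x')\le|x-x'|^p/R.\tag{4}$$

Set $\Gamma=1$ if $K$ is shift-invariant or if (4) also holds with TV in place of $\psi$. Otherwise set $\Gamma=\max(J,1)$.

Put $t_j=(3r_j)^p/R=t_0b^{-jp}$. For a bounded function $u$, let $U(x)$ and $\sigma^2(x)$ be its mean and variance under $K_x$.

**Lemma 3.** *If $t_0\le1/2$, there are numbers $a_j(x)\ge0$, for $0\le j<J$ and $x\in G$, such that*

$$|U(x)-U(x')|\le a_j(x)+a_j(x')\quad\text{whenever }|x-x'|\le3r_j,\tag{5}$$

$$\sum_{j<J}a_j(x)^2/t_j\le C\,\Gamma\,\sigma^2(x).\tag{6}$$

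*Proof. The total variation case.* Let $\mu^+$ and $\mu^-$ be the positive and negative parts of $K_x-K_{x'}$. Each has mass $\tau\le t_j\le1/2$, and

$$(1-\tau)\big(U(x)-U(x')\big)=\int(u-U(x))\,d\mu^+-\int(u-U(x'))\,d\mu^-.$$

Let $u_x^*$ be the decreasing rearrangement of $|u-U(x)|$ under $K_x$, and let $\bar u_x(t)=t^{-1}\int_0^tu_x^*$. Since $\mu^+\le K_x$ and $\mu^-\le K_{x'}$, condition (5) holds with $a_j(x)=2t_j\bar u_x(t_j)$.

The function $\bar u_x$ is nonincreasing, and $t_{j+1}\le t_j/2$. Hardy's inequality $\int_0^1\bar u_x^2\le4\int_0^1(u_x^*)^2$ then gives

$$\sum_ja_j(x)^2/t_j=4\sum_jt_j\bar u_x(t_j)^2\le8\int_0^1\bar u_x^2\le32\sigma^2(x).$$

*The general case.* Let $\omega_x=(u-U(x))\phi_x$. Then $\|\omega_x\|_2=\sigma(x)$ and $\langle\omega_x,\phi_x\rangle=0$. Expanding the inner products shows that

$$\langle\phi_x,\phi_{x'}\rangle\big(U(x')-U(x)\big)=\langle\omega_x+\omega_{x'},\phi_{x'}-\phi_x\rangle.$$

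When $|x-x'|\le3r_j$, the first factor is at least $1/2$. So (5) holds with

$$a_j(x)=2\max_{|x'-x|\le3r_j}|\langle\omega_x,\phi_{x'}-\phi_x\rangle|.$$

By Cauchy–Schwarz, $a_j(x)^2\le8t_j\sigma^2(x)$. This gives (6) with $\Gamma=\max(J,1)$.

*The shift-invariant case.* We use the same $a_j$, and show that different scales are almost orthogonal. Write $\psi$ as an even function of $x-x'$.

Fix $t\in G$ and let $\Delta(\eta)=\psi(t)-\psi(t-\eta)$. For $\eta\in G$ with $0<\eta\le t$,

$$2\Delta(\eta)-\Delta(2\eta)=\langle\phi_t-\phi_{t-\eta},\phi_\eta-\phi_0\rangle.$$

By Cauchy–Schwarz, $|\Delta(\eta)|\le\frac12|\Delta(2\eta)|+\psi(\eta)$. As in the proof of Marchaud's inequality, iterate until the first $n$ with $2^n\eta>t$. Using (4),

$$R\,|\Delta(\eta)|\le2^{-n}t^p+\sum_{k<n}2^{-k}(2^k\eta)^p\le\Big(1+\sum_{k\ge0}2^{-k/4}\Big)\eta^{3p/4}t^{p/4}.\tag{7}$$

Now fix $x$, let $x_j$ attain the maximum defining $a_j(x)$, and put $e_j=(\phi_{x_j}-\phi_x)/\sqrt{t_j}$. For $i\le j$,

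$$\sqrt{t_it_j}\,\langle e_i,e_j\rangle=\psi(x_j-x)+\psi(x_i-x)-\psi(x_i-x_j).$$

The first term is at most $t_j$. The numbers $|x_i-x|$ and $|x_i-x_j|$ are at most $6r_i$ and differ by at most $3r_j$. So (7) bounds the remaining difference by $Ct_j^{3/4}t_i^{1/4}$. It follows that

$$|\langle e_i,e_j\rangle|\le C(t_j/t_i)^{1/4}\le C2^{-(j-i)/4}.$$

The Gram matrix of the $e_j$ thus has bounded absolute row sums, and hence bounded operator norm. Therefore

$$\sum_ja_j(x)^2/t_j=4\sum_j\langle\omega_x,e_j\rangle^2\le C\sigma^2(x).\qquad∎$$

Fix nested partitions as in A.2. Each bin of $\mathcal P_J$ contains at most one point of $G$. For $x\in\mathcal X$, let $\tilde x$ be the point of $G$ in its bin if there is one, and otherwise the largest point of $G$ below $x$. Then $\tilde x$ depends only on that bin, $|\tilde x-x|\le h$, and $\tilde x=x$ for $x\in G$.

**Lemma 4.** *If $r^p\le cR/\Gamma$, then for every bounded $u$ there is a bounded $v$ such that, for all $x\in\mathcal X$,*

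$$\mathbb E\,v(S(x))=\mathbb E\,u(K(\tilde x)),\qquad\mathbb E\,v(S(x))^2\le\mathbb E\,u(K(\tilde x))^2.$$

*The same holds on $\mathcal X^d$ for a product of such noises.*

*Proof.* We have $t_0\le3c/\Gamma$, so Lemma 3 applies. For $j<J$, let $M_j(x)$ be the maximum of $U(\tilde x')-a_j(\tilde x')$ over all $x'$ in the bin of $\mathcal P_j$ containing $x$. These rounded points lie within $r_j+2h\le3r_j$ of one another. So (5) gives

$$|M_j(x)-U(\tilde x)|\le a_j(\tilde x).$$

Set $M_J(x)=U(\tilde x)$ and $a_J=0$. Let $T'=\min(T,J)$ and $w_j=\Pr(T'=j)\ge b^{-jp}/2$. Define

$$v=M_0(x)+\mathbf 1_{T'\ge1}\,\frac{M_{T'}(x)-M_{T'-1}(x)}{w_{T'}}.$$

The partitions are nested, so $v$ is a function of $S(x)$. Its mean telescopes to $U(\tilde x)$. By (6), its variance is at most

$$\mathbb E\big(v-M_0(x)\big)^2\le\sum_{j=1}^J\frac{\big(a_j(\tilde x)+a_{j-1}(\tilde x)\big)^2}{w_j}\le16t_0\sum_{j<J}\frac{a_j(\tilde x)^2}{t_j}\le\sigma^2(\tilde x),$$

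provided $c$ is small enough.

For products, replace one coordinate at a time, holding the other outputs fixed. Each replacement preserves the mean and does not increase the second moment, at every input. The formulas above are measurable in the fixed outputs and keep the function bounded. ∎

To obtain a classifier, apply Lemma 4 to each component of a vector-valued $u$, and average as in A.2. Let $F$ select the largest component of the resulting vector $v$. Write $\mathbf e_y$ for the indicator vector of class $y$. If $F$ does not select $y$, then $\|v-\mathbf e_y\|_2^2\ge1/2$. Hence

$$1-P_y^{S_\alpha,F}(x)\le2\,\mathbb E\|v-\mathbf e_y\|_2^2\le2\,\mathbb E\|u(K(\tilde x))-\mathbf e_y\|_2^2,\tag{8}$$

where the last expectation includes the random partitions.

**Part (a).** Take $h=1/q$ and $R=\alpha_0$. Then $\tilde x=x$ and $r^p\le c\alpha_0$, so Lemma 4 gives the first claim. The second follows from (8) with $u=f$, because $\|f-\mathbf e_y\|_2^2\le2(1-f_y)$.

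**Parts (b) and (c).** Take

$$h=\max\{1,\lfloor q\rho d^{-1/p}\rfloor\}/q.$$

Then $h\ge\rho d^{-1/p}/2$. Also $\|\tilde x-x\|_p\le\rho$, since either $h\le\rho d^{-1/p}$ or $\tilde x=x$.

Let $x,x'\in G$ be at distance $0<z\le\rho$. The integer $n=\min\{d,\lfloor(\rho/z)^p\rfloor\}$ is at least $(\rho/z)^p/2$. Changing $n$ coordinates from $x$ to $x'$ stays within radius $\rho$, so stability gives $(1-\psi(x,x'))^n\ge\gamma$. Thus

$$\psi(x,x')\le2\ln(1/\gamma)\,(z/\rho)^p.\tag{9}$$

For $z>\rho$, this is trivial.

Let $m=\lceil80/\gamma^2\rceil$, and consider the noise which reports $m$ independent samples of $K$. It is coordinatewise, and it is shift-invariant if $K$ is. It satisfies (4) with $R=\rho^p/(2m\ln(1/\gamma))$. Since $r\le\rho$, we have $J\le\lceil\log_2(2d)\rceil$. The stated values of $\alpha$ therefore meet the hypothesis of Lemma 4 in both parts.

Let $\bar f$ be the average of $f$ over the $m$ samples, and let $u$ be the indicator vector of its largest component. Suppose $(K,f)$ is $(\rho,\gamma)$-robust at $(x,y)$. Then $y$ has margin at least $\gamma$ at $\tilde x$. So $u\ne\mathbf e_y$ requires

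$$\|\bar f-P^{K,f}(\tilde x)\|_2^2\ge\gamma^2/2.$$

The left side has mean at most $1/m$, so this has probability at most $2/(m\gamma^2)\le1/40$. By (8), the error probability of $F$ is at most $0.1$. The margin is then at least $0.8$, and $1/\alpha$-Lipschitzness gives the certificate. ∎

## A.5 Proof of Corollary 1

Each pair $x\ne x'$ is separated with probability at most $\mu=|x-x'|^p/\alpha$, and $\mu\ge1/(\alpha q^p)$. By the Chernoff bound, its empirical separation frequency exceeds $2\mu$ with probability at most $e^{-B\mu/3}$. A union bound over coordinates and pairs gives (i).

By Hoeffding's inequality, a score of at least $0.9$ falls below $0.8$ with probability at most $e^{-B/50}$. Take a union bound over the $(q+1)^d$ inputs. Under (i), the empirical scores are $2/\alpha$-Lipschitz, so a margin of $0.6$ gives (ii). ∎

## A.6 Proof of Theorem 5

For $X\sim\pi$ on $\mathcal X$ and a mean-zero function $\zeta$, define the quadratic form

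$$\chi_K(\zeta)=\mathbb E\big[\mathbb E[\zeta(X)\mid K(X)]^2\big].$$

**Lemma 5.** *If $\chi_W(\zeta)\le10^{-7}\chi_K(\zeta)$ and $d\chi_K(\zeta)\ge2000\|\zeta\|_\infty^2>0$, then the i.i.d. noise $K$ defeats the i.i.d. noise $W$.*

*Proof.* Let $\eta^2=2000/(d\chi_K)$. Give the two classes i.i.d. coordinates with laws $(1\pm\eta\zeta)\pi$.

Under $K$, the statistic $\mathbb E_\pi[\zeta\mid\text{output}]$ has mean $\pm\eta\chi_K$ and second moment at most $2\chi_K$. By Chebyshev's inequality, the sign of its sum over coordinates errs with probability at most $2/(d\eta^2\chi_K)=0.001$.

Under $W$, the one-coordinate output densities are $\bar k(1\pm\eta m)$, where $\bar k=\mathbb E_\pi k_X$ and $m=\mathbb E_\pi[\zeta\mid\text{output}]$. Their value of $\psi$ is

$$\int\bar k\Big(1-\sqrt{1-\eta^2m^2}\Big)\le\eta^2\chi_W.$$

The two classes are therefore within total variation $\sqrt{2d\eta^2\chi_W}\le0.02$. ∎

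**Part (a).** Let $n=2^m$ be the largest power of two not exceeding $q+1$, and let $\pi$ be uniform on the first $n$ points. Let $k_x$ be the densities of the given noise $W$. Summing over the nonconstant Walsh functions, Parseval's identity gives

$$\sum_\zeta\chi_W(\zeta)=\int\frac{\operatorname{Var}_\pi k_X}{\bar k}\le\int\big(\max_xk_x-\bar k\big)\le\sum_x\int|k_{x+1/q}-k_x|\le\frac{2n}{\alpha q^p}.$$

For $0\le j<m$, exactly $n/2^{j+1}$ Walsh functions are constant on dyadic blocks of size $2^j$ but not on those of size $2^{j+1}$. Since $\sum_{j<m}2^{-j(1-p)}\ge cL$, one of these functions, for some $j$, satisfies

$$\chi_W(\zeta)\le\frac{C\lambda^p}{\alpha L},\qquad\lambda=2^j/q.$$

Let $K$ apply splitting noise of width $\lambda$ with probability $w=\lambda^p/\alpha_0$, and otherwise report nothing. It separates points at distance $z$ with probability $w\min(1,z/\lambda)\le z^p/\alpha_0$, so it is $1/\alpha_0$-Lipschitz.

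When a bin is reported, guess the block which overlaps it most. Averaged over the offset, this guess is correct with probability at least $3/4$. Let $Z$ be the resulting guess for $\zeta$, with $Z=0$ if nothing is reported. Then $\mathbb E[Z\zeta]\ge w/2$ and $\mathbb EZ^2=w$, so $\chi_K(\zeta)\ge w/4$ by Cauchy–Schwarz. Lemma 5 now applies.

**Part (b).** Use the same $\pi$, the alternating function $\zeta$, and the noise $K$ above with $j=0$. Then $\chi_K\ge1/(4q\alpha_0)$.

Splitting noise of width $\Lambda\ge1$ places at most one divider. It falls after the $t$th point with probability $1/(q\Lambda)$. The partial sums of $\zeta$ are at most 1 in absolute value, so

$$\chi_W(\zeta)\le\frac1{q\Lambda}\sum_{t=1}^{n-1}\frac1{t(n-t)}\le\frac{C\log(2q)}{q^2\Lambda}.$$

Lemma 5 applies again.

**Part (c).** Let $m=\lfloor\log_4d^{1/p}\rfloor$ and $q=4^m$. Let $X=\sum_{j=1}^m\xi_j4^{-j}$, where the $\xi_j$ are independent fair bits. For signs $\epsilon_j$, put

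$$\zeta=\sum_j\epsilon_j2^{jp}(-1)^{\xi_j},\qquad\theta=\sum_j\epsilon_j2^{-jp}(-1)^{\xi_j}.$$

Conditioning on the other bits and using (9) with $\rho=1$ gives

$$\chi_W\big((-1)^{\xi_j}\big)\le2\max_x\psi_W(x,x+4^{-j})\le4\ln(1/\gamma)\,4^{-jp}.$$

Averaging over the signs shows that some choice has $\chi_W(\zeta)\le4m\ln(1/\gamma)$.

Two points of the support whose bits first differ at index $j$ are at distance at least $\frac23\,4^{-j}$. Hence $|\theta(x)-\theta(x')|\le C_p|x-x'|^{p/2}$ and $|\theta|\le C_p$. Extend $\theta$ to $\mathcal X$ with the same bounds, using McShane's formula and truncation.

Put $R=c_{p,\gamma}m$, which is at least 1 for large $d$. Let $K(x)$ be a random sign with mean $a\theta(x)/\sqrt R$, where $a>0$ depends only on $p$. For small enough $a$, these means lie in $[-1/2,1/2]$, and

$$\psi_K(x,x')\le\frac{|x-x'|^p}{200R}.$$

So the i.i.d. noise $K$ has total variation at most $0.1$ whenever $\ell_p^p\le R$.

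Finally, $\mathbb E[\theta\zeta]=m$, so $\chi_K(\zeta)\ge a^2m^2/R$. Also $\|\zeta\|_\infty^2\le C_pd$. Both hypotheses of Lemma 5 hold when $c_{p,\gamma}$ is small enough. ∎
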